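\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Mz}{\mathcal M_0}
\newcommand{\G}{\mathcal G}
\newcommand{\Pol}{\mathcal P}
\newcommand{\WFR}{\mathrm{WFR}_\delta}
\newcommand{\WFRc}{\mathrm{WFR}^{0}_\delta}
\newcommand{\dist}{\operatorname{dist}_\delta}
\newcommand{\area}{\operatorname{area}}

\title{The square root normal geodesic distance between closed surfaces is a constrained unbalanced optimal transport distance}
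\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square root normal field (SRNF) metric is a standard Riemannian metric in the elastic shape analysis of surfaces. Its geodesic distance is usually replaced by a chordal approximation, which is known to equal the Wasserstein-Fisher-Rao (WFR) distance between area measures. In this paper we determine the geodesic distance itself. For any two regularly homotopic closed oriented surfaces in $\R^3$, of any genus, it equals the constrained WFR distance of Bauer, Charon, Needham and Nishino, with the constraint that the first moment vanishes along the path. A nonconvex problem over regular homotopies and reparametrizations thus reduces exactly to a convex problem on the sphere with three linear constraints. It follows that the completed shape space is the space of convex bodies together with their degenerations, and that the sphere can be everted along arbitrarily short paths. The proof combines cut-and-paste moves of zero cost, translational scissors congruence and a quantitative use of the Smale-Hirsch theorem.
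\end{abstract}

\tableofcontents

\section{Introduction}
Dynamic unbalanced optimal transport compares two positive measures by minimizing the Wasserstein-Fisher-Rao energy
\begin{equation}\label{eq:energy}
\int_0^1\!\!\int \frac{\|\omega\|^2+\delta^2\zeta^2}{2\rho}\,dx\,dt
\qquad\text{subject to}\qquad \partial_t\rho+\nabla\cdot\omega=\zeta
\end{equation}
among paths that join them \cite{CPSV,KMV,LMS}. Bauer, Charon, Needham and Nishino \cite{BCNN} added affine constraints along the path, and the same authors later developed a convex solver for a wider class of constraints \cite{NBNC}. The example at the origin of their model is the closure condition on the unit sphere,
\begin{equation}\label{eq:closure}
\int x\,d\rho_t(x)=0\qquad\text{for a.e. }t\in[0,1].
\end{equation}
By Minkowski's theorem it turns \eqref{eq:energy} into a metric on convex sets. This metric is computed for convex curves in \cite[Section 5.3]{NBNC}, where its properties and its use for surfaces are left for future study.

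Elastic shape analysis compares surfaces by deforming them. Let $M$ be a closed connected oriented surface. If $f_t:M\to\R^3$ is a path of immersions with unit normal $n_t$ and area form $a_t$, its speed is defined by
\begin{equation}\label{eq:metric}
\|\dot f_t\|^2=\frac12\int_M\Big(|\dot n_t|^2+\delta^2\Big(\frac{\dot a_t}{a_t}\Big)^2\Big)a_t .
\end{equation}
For $\delta=\frac12$ this is, up to the factor $\frac12$, the pullback of the $L^2$ metric by the square root normal field $n\sqrt a$ of Jermyn, Kurtek, Klassen and Srivastava \cite{JKKS}. The geodesic distance $\dist$ between two shapes is the infimum of the lengths of all such paths, up to reparametrization of the target.

The area measure $\rho_f=n_*a$ of any closed surface satisfies \eqref{eq:closure}, so every deformation projects to a constrained transport path on $\Sp^2$. The projection forgets where each piece of the surface lies and which pieces are adjacent. We show that none of this information affects the distance.

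\subsection{Main contributions}
Let $\Mz$ be the set of finite positive measures on $\Sp^2$ with zero first moment, and let $\WFRc$ be the distance on $\Mz$ given by \eqref{eq:energy} and \eqref{eq:closure}.

\medskip\noindent{\bf An exact formula for the geodesic distance.} Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\delta>0$, and let $f_0,f_1:M\to\R^3$ be regularly homotopic smooth immersions of a closed connected oriented surface. Then
\[
\dist(f_0,f_1)=\WFRc(\rho_{f_0},\rho_{f_1}).
\]
\end{theorem}

The hypothesis only says that some path of immersions joins $f_0$ to $f_1$. The surfaces need not be convex, embedded or close to each other.

\medskip\noindent{\bf The degeneracy and the completion of shape space.} Two regularly homotopic surfaces are at distance zero exactly when their area measures agree. Corollary~\ref{cor:completion} identifies the completion of every component of shape space with $(\Mz,\WFRc)$, independently of the genus.

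\medskip\noindent{\bf A scissors congruence method for short paths.} The main step is to deform a surface, at arbitrarily small cost, into a dust of small closed surfaces that depends only on its area measure (Theorem~\ref{thm:dust}). We cut the surface apart piece by piece, and reuse one small supply of area for all the cuts. The enclosed volume is removed through long thin needles. Some such device is necessary, since short paths in a bounded region almost preserve volume (Remark~\ref{rem:volume}).

\subsection{Relationship to existing literature}
The closest results concern the \emph{chordal} SRNF distance, that is, the $L^2$ distance between square root normal fields, minimized over reparametrizations. Bauer, Hartman and Klassen identified it with the unconstrained WFR distance, first for polyhedral surfaces \cite{BHK} and then for Lipschitz surfaces \cite{HBK}. They deduced that a spherical surface is at chordal distance zero from a convex one. Klassen and Michor \cite{KM} had earlier found different closed surfaces with the same square root normal field. Cristinelli and Iglesias \cite{CI} recently proved the chordal identity for convex curves. A straight line in $L^2$ generally leaves the set of square root normal fields, so the chordal distance is only a lower bound for the geodesic distance. It serves as an approximation of the latter in applications \cite{BCHH}. To our knowledge, no formula for the geodesic distance between closed surfaces was available.

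The use of \eqref{eq:closure} to compare convex shapes is due to Charon and Pierron \cite{CP}. We lift transport paths to flows as in the Riemannian submersion of Gallou\"et and Vialard \cite{GV}, and we take from \cite{KM} the idea of applying Moser's theorem on flat regions. Lemma~\ref{lem:switch} is a metric version of the Peiffer identity in two-dimensional homotopy theory \cite{BH}. In spirit, Theorem~\ref{thm:main} resembles Shnirelman's theorem that generalized flows compute the distance between volume-preserving diffeomorphisms of a cube in dimension at least three \cite{Shn}. It differs from the vanishing theorem of Michor and Mumford \cite{MM} in that an infinite-dimensional quotient of shape space survives.

\subsection{Motivating examples}
Theorem~\ref{thm:main} has the following immediate consequences.

\noindent{\bf Convex surfaces.} The metric of \cite{BCNN,NBNC} on smooth convex surfaces is the elastic geodesic distance, even when nonconvex and self-intersecting intermediate shapes are allowed.

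\noindent{\bf Sphere eversion.} The inclusion $\iota:\Sp^2\to\R^3$ is regularly homotopic to $-\iota$ \cite{Smale}, and the two have the same area measure. Hence there are eversions of arbitrarily small length, up to reparametrization of the final sphere.

\noindent{\bf Tori.} The area measure of a torus of revolution with radii $R>r$ is $2rR\,d\alpha\,d\beta$, where $\alpha$ and $\beta$ are latitude and longitude. Two such tori with the same axis and area are therefore at geodesic distance zero.

\subsection{Outline of the paper}
Section~\ref{sec:background} contains the definitions, the lower bound and the classical results that we use. Section~\ref{sec:moves} introduces a polyhedral version of the problem and its free moves. In Section~\ref{sec:dust} we solve the polyhedral problem. Section~\ref{sec:smooth} converts polyhedral paths into paths of immersions and proves Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} discusses what remains open.

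\section{Background: Constrained Transport and the Square Root Normal Metric}\label{sec:background}
We fix $\delta>0$ throughout. Constants may depend on $\delta$, and all reparametrizations preserve orientation.

\subsection{The constrained Wasserstein-Fisher-Rao distance}
\begin{definition}
A \define{transport path} from $\rho_0$ to $\rho_1$ is a weakly continuous curve $\rho_t$ of positive measures on $\Sp^2$, together with a tangent field $v_t$ and a growth rate $g_t$, such that $\omega=v\rho$ and $\zeta=g\rho$ solve the continuity equation in the sense of distributions. Its \define{energy} is $\int_0^1e(t)\,dt$, where $e(t)=\frac12\int(|v_t|^2+\delta^2g_t^2)\,d\rho_t$. The infimum of the energy is $\WFR(\rho_0,\rho_1)^2$. The infimum over paths in $\Mz$ is $\WFRc(\rho_0,\rho_1)^2$.
\end{definition}

This is the model of \cite{BCNN,NBNC} on $\Sp^2$, with constraint function $H(x)=x$ and right-hand side zero. The energy is convex and $1$-homogeneous in $(\rho,\omega,\zeta)$. Both distances satisfy the triangle inequality, by concatenation, and $\WFR$ metrizes weak convergence \cite{LMS}. The Cauchy-Schwarz inequality gives
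\begin{equation}\label{eq:test}
\Big|\frac{d}{dt}\int\phi\,d\rho_t\Big|\le C\|\phi\|_{C^1}\,\rho_t(\Sp^2)^{1/2}e(t)^{1/2}.
\end{equation}
In particular, the square root of the total mass is Lipschitz for $\WFR$.

\subsection{The geodesic distance on shape space}
\begin{definition}
The \define{geodesic distance} $\dist(f_0,f_1)$ is the infimum of the lengths $\int_0^1\|\dot f_t\|\,dt$ of piecewise smooth paths of immersions from $f_0$ to $f_1\circ\varphi$, where $\varphi$ ranges over the diffeomorphisms of $M$ isotopic to the identity.
\end{definition}

\begin{proposition}\label{prop:lower}
We have $\WFRc(\rho_{f_0},\rho_{f_1})\le\dist(f_0,f_1)$.
\end{proposition}
\begin{proof}
Given a path of immersions, put $(\rho_t,\omega_t,\zeta_t)=(n_t)_*(a_t,\dot n_ta_t,\dot a_t)$. Differentiating $\int_M\phi(n_t)a_t$ gives the continuity equation. Stokes' theorem gives $\int_Mn_ta_t=0$, which is \eqref{eq:closure}. By Jensen's inequality, $e(t)\le\|\dot f_t\|^2$. Finally, a change of time parameter brings $\int_0^1\|\dot f_t\|^2dt$ arbitrarily close to the squared length.
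\end{proof}

\begin{remark}
The proof applies to every orientation-preserving $\varphi$. Theorem~\ref{thm:main} therefore also holds for the quotient by this larger group.
\end{remark}

\subsection{Three classical theorems}
We call $\rho\in\Mz$ \define{spanning} if it is not concentrated on a great circle. This is a weakly open condition. The area measure of a closed immersed surface is spanning, because maximizing height functions shows that its Gauss map meets every antipodal pair.

\begin{theorem}[Minkowski problem; \cite{Schneider,Nir,CY}]\label{thm:minkowski}
Every spanning $\rho\in\Mz$ is the area measure of a unique convex body $K_\rho$ with nonempty interior and centroid $0$. The map $\rho\mapsto K_\rho$ is continuous from the weak to the Hausdorff topology, and $K_\rho$ is a polytope if $\rho$ has finite support. If $\rho$ has a smooth positive density, then $\partial K_\rho$ is smooth and positively curved, and its inverse Gauss map $X_\rho$ depends smoothly on $\rho$.
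\end{theorem}

The smooth dependence is the openness step in \cite{CY}: the linearized equation is elliptic and self-adjoint, and its kernel consists of translations.

Let $\Pol$ be the abelian group generated by the convex polytopes of $\R^3$ with nonempty interior, modulo translation and dissection. Let $[a_0,a_1,a_2,a_3]\in\Pol$ be the class of the tetrahedron with these vertices, multiplied by the sign of its orientation; it is zero for coplanar points. For a polytope $P$, let $P_n$ be the face on which $x\cdot n$ is maximal. Given orthonormal vectors $n,\nu$, the \define{facet invariant} and the \define{edge invariant} of $P$ are
\[
\area(P_n)-\area(P_{-n}),\qquad
\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\operatorname{length}\big((P_{\epsilon n})_{\epsilon'\nu}\big).
\]
They define homomorphisms on $\Pol$ and vanish on parallelepipeds.

\begin{theorem}[Translational scissors congruence]\label{thm:scissors}\leavevmode
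\begin{enumerate}[(a)]
\item {\upshape\cite[Chapter 2]{Dupont}} The group $\Pol$ is presented by the symbols $[a_0,\dots,a_3]$, subject to translation invariance, the vanishing of coplanar symbols, and the relations $\sum_{i=0}^4(-1)^i[a_0,\dots,\widehat{a_i},\dots,a_4]=0$.
\item {\upshape\cite{Had,JT,Sah}} An element of $\Pol$ is determined by its volume, its facet invariants and its edge invariants.
\end{enumerate}
\end{theorem}

The space of injective linear maps $\R^2\to\R^3$ is homotopy equivalent to $SO(3)$, so it has $\pi_1=\Z/2$ and $\pi_2=0$. The relative form of the Smale-Hirsch theorem thus has the following consequences.

\begin{theorem}[Smale-Hirsch; \cite{Smale,Hirsch,EM}]\label{thm:SH}
Consider immersions of a closed disc in $\R^3$, or of a compact interval in $\R^2$.
\begin{enumerate}[(a)]
\item An immersion given near the boundary of the disc extends to the disc if its differential along the boundary is trivial in $\pi_1(SO(3))$.
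\item Given an immersion, any regular homotopy of its germ at the boundary extends to a regular homotopy of the immersion.
\item Two immersions of the disc that agree near the boundary are regularly homotopic relative to a neighborhood of the boundary. The same holds for the interval if the total turning angles agree.
\end{enumerate}
\end{theorem}

\section{Polyhedral Model and Moves of Zero Cost}\label{sec:moves}
We first drop the immersion condition and work with piecewise linear (PL) maps. The condition is restored in Section~\ref{sec:smooth}.

\subsection{Polyhedral surfaces}
\begin{definition}
A \define{polyhedral surface} is any PL map $F:\Sigma\to\R^3$ on a closed connected oriented PL surface. It is a \define{bubble} if $\Sigma$ is a sphere. Choose a triangulation on which $F$ is affine, and let $N_T\in\R^3$ be the oriented area vector of the image of the triangle $T$. The area measure $\rho_F$ is the sum of the point masses $|N_T|$ at $N_T/|N_T|$.

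A \define{polyhedral path} is a finite concatenation of straight-line homotopies of PL maps. On a common triangulation, its \define{length} is
\[
\int\Big(\sum_Ts_T(t)^2\Big)^{1/2}dt,\qquad
s_T^2=\frac{|\dot N_T^\perp|^2+\delta^2|\dot N_T^\parallel|^2}{2|N_T|},
\]
where the components are taken relative to $N_T$, and $s_T=0$ when $N_T=0$. For surfaces of the same genus, $d(F,G)$ is the infimum of the lengths of polyhedral paths from $F$ to $G\circ\varphi$, over all PL reparametrizations $\varphi$. We write $F\sim G$ if $d(F,G)=0$.
\end{definition}

The length is the one given by \eqref{eq:metric}. It does not depend on the triangulation or the parametrization, so $d$ is a pseudometric. Translations have length zero.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}[(a)]
\item For a fixed triangulation and a fixed number of segments, the length is a continuous function of the vertex positions.
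\item For $\lambda>0$ we have $d(\lambda F,\lambda G)=\lambda\,d(F,G)$, and $d(F,0)\le C\sqrt{\area F}$. If $F\sim G$ and $A\in GL_3(\R)$, then $AF\sim AG$.
\item If $F\sim G$, then $\rho_F=\rho_G$.
\item Suppose that a path of continuous maps restricts to a smooth path of immersions on each triangle. Its affine interpolants, on finer and finer regular subdivisions of space and time, are polyhedral paths whose lengths and area measures converge to those of the path.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On each segment, the coordinates $N^i_T$ are quadratic polynomials in $t$, and $s_T\le C\sum_i\big|\partial_t|N^i_T|^{1/2}\big|$ almost everywhere. The integral of $s_T$ over $\{|N_T|\le\epsilon\}$ is therefore $O(\sqrt\epsilon)$, uniformly in the data. Elsewhere $s_T$ depends continuously on the data. Hence $s_T$ varies continuously in $L^1$.

(b) The first two statements follow by scaling, the second along the path $tF$. The third holds because $s_T$ is comparable to $|\dot N_T|/|N_T|^{1/2}$, and $A$ acts on area vectors by an invertible linear map.

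Part (c) follows as in Proposition~\ref{prop:lower}. In (d), the differentials and their time derivatives converge uniformly.
\end{proof}

By (a), a map that is a limit of reparametrizations of $F$, all affine on one triangulation, is equivalent to $F$. The next lemma says that homotopies which sweep out no area are also free.

\begin{lemma}\label{lem:thin}
Let $F$ and $G$ agree outside a compact PL subsurface $Z$. If $F|_Z$ and $G|_Z$ are homotopic relative to $\partial Z$ within a finite union $\Gamma$ of segments, then $F\sim G$.
\end{lemma}
\begin{proof}
Triangulate $\Gamma$ and identify each edge with $[0,1]$. We define a PL map $m$ from a neighborhood of the diagonal of $\Gamma\times\Gamma$ to $\Gamma$. If $y,z$ lie in one edge and $|y-z|\le\frac13$, let $m(y,z)$ be the median of $y$, $z$ and $\frac32(y+z)-1$. If they lie in different edges, each within $\frac13$ of a common vertex, let $m(y,z)$ be that vertex. These definitions agree where they overlap. Moreover $m(y,y)=y$, and $m(y,z)$ shares an edge with each of $y$ and $z$.

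Choose the homotopy $H_t$ to be PL, and partition time finely. For consecutive times $t,t'$, move linearly from $H_t$ to $m(H_t,H_{t'})$ and then to $H_{t'}$. This path is stationary on $\partial Z$ and maps $Z$ into $\Gamma$, so its length is zero.
\end{proof}

\subsection{Connected sums and switching}
Let $F$ be affine on a triangulation with equilateral triangles. In each triangle, take the concentric triangle of half the size and drop perpendiculars from its vertices to the nearby sides. This leaves three rectangles and three corner pieces. Let $c$ dilate the inner triangle onto the whole triangle, project and stretch each rectangle onto its side, and collapse each corner piece to its vertex. The \define{explosion} of $F$ is $F^\sharp=F\circ c$.

The explosion is constant on a polygon around each vertex, and it maps a band along each edge onto the image of that edge. The maps $c_\epsilon=(1-\epsilon)c+\epsilon\,\mathrm{id}$ are homeomorphisms for $0<\epsilon\le1$, so $F^\sharp\sim F$. Exploding a path does not change its length.

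Suppose that $F$ and $G$ are constant on chosen discs. Translate $G$ so that the two constants agree, and form the oriented connected sum inside the discs. We denote the result by $F\oplus G$.

\begin{lemma}\label{lem:sum}
For any choice of discs, $d(F\oplus G,F'\oplus G)\le d(F,F')$. Hence $\oplus$ is a well-defined, commutative and associative operation on equivalence classes. Adding a bubble $B$ moves a surface by at most $C\sqrt{\area B}$.
\end{lemma}
\begin{proof}
Take a path $F_t$ from $F$ to $F'$, after reparametrizing $F'$. Refine its triangulation so that the chosen discs of $F$ and $F'$ contain the stars of vertices $v$ and $v'$. Write $\oplus_v$ for the sum taken in the polygon of $v$. The maps $c_\epsilon$ show that $F\oplus G\sim F^\sharp\oplus_vG$ and $F'\oplus G\sim F'^\sharp\oplus_{v'}G$. The path $F_t^\sharp\oplus_vG$ has the same length as $F_t$.

It remains to move the attachment from $v$ to $v'$, and we may assume that they are adjacent. Their polygons and the band between them form a disc that is mapped into a segment. With either attachment, this disc becomes an annulus. Identify the two annuli, fixing the outer boundary. The straight-line homotopy then translates $G$ and keeps the annulus in the segment, so it has length zero.

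Every class contains a map that is constant on a disc, by explosion. The remaining claims follow from the construction and Lemma~\ref{lem:basic}(b).
\end{proof}

All further moves will be derived from the following one.

\begin{lemma}[Switching]\label{lem:switch}
Let $X\cup U$ and $Y\cup V$ be polyhedral surfaces, where $U$ and $V$ are maps on PL discs $D$ and $D'$ with the same oriented boundary loop. Then
\[
(X\cup U)\oplus(Y\cup V)\sim(X\cup V)\oplus(Y\cup U).
\]
\end{lemma}
\begin{proof}
Triangulate the four pieces compatibly and explode them. The common loop $\gamma:\Sp^1\to\R^3$ is now constant on an arc. Both $X$ and $Y$ have boundary collars on which they equal $\gamma$ composed with the collar projection. Form the connected sum in the constant parts of these collars. The collars then merge into a sphere $Z$ with four holes. On $Z$ the map is $\gamma\circ\theta$, for a PL map $\theta:Z\to\Sp^1$ that is a homeomorphism on each boundary circle.

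Choose a reparametrization $\varphi$, supported in $Z\cup D\cup D'$, that exchanges $D$ and $D'$ and satisfies $\theta\circ\varphi=\theta$ on $\partial Z$. The obstruction to a homotopy from $\theta\circ\varphi$ to $\theta$ relative to $\partial Z$ lies in $H^1(Z,\partial Z;\Z)\cong H_1(Z;\Z)$. This group is generated by the boundary circles. Since $\theta$ has degree $\pm1$ on each of them, a Dehn twist along a boundary circle changes the obstruction by plus or minus the class of that circle. After composing $\varphi$ with such twists, the obstruction vanishes.

Reparametrizing by $\varphi$ now exchanges $U$ and $V$, and Lemma~\ref{lem:thin} restores the original map on $Z$.
\end{proof}

The \define{double} of a map on a disc is the bubble formed by two oppositely oriented copies of it. The \define{platelet} $p(N)=p(-N)$ is the double of a triangle with area vector $N$. Its class depends only on $N$. Indeed, two such triangles differ by a translation and by shears of their plane, and the straight path to a shear preserves area vectors. For $N=0$, use Lemma~\ref{lem:basic}(b).

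\begin{corollary}\label{cor:moves}\leavevmode
\begin{enumerate}[(a)]
\item If a surface $F$ and a bubble $B$ are slit along edges with the same image and glued along the slits, the result is equivalent to $F\oplus B$.
\item For $s,t\ge0$ we have $p(sN)\oplus p(tN)\sim p((s+t)N)$. The double of a planar convex polygon with area vector $N$ is equivalent to $p(N)$.
\item If a plane cuts a convex polytope $P$ into $P_1$ and $P_2$, and the section has area vector $N$, then $\partial P\oplus p(N)\sim\partial P_1\oplus\partial P_2$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Fill each slit with a bigon mapped onto the edge. This does not change the classes, because the explosions differ only on a disc that is mapped into one segment. Now switch the bigon of $F$ with the slit copy of $B$. This yields the glued surface and a bubble of area zero.

(b) Apply (a) to a triangle cut in two through a vertex, and then to a polygon cut along diagonals.

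(c) Switch $\partial P\cap P_2$ with one side of the double of the section.
\end{proof}

Let $\Delta(a_0,a_1,a_2,a_3)$ be the bubble that maps the boundary of the standard oriented $3$-simplex affinely, with the given vertex images.

\begin{lemma}[Moving a vertex]\label{lem:vertex}
Let $F$ and $F'$ be affine on the same triangulation and differ at only one vertex, where they take the values $a$ and $a'$. Let $b_1,\dots,b_m,b_{m+1}=b_1$ be the values at its neighbors, in positive cyclic order. Then $F\oplus U\sim F'\oplus V$, where $U$ is a sum of platelets, and $V$ is the sum of a platelet and the bubbles $\Delta(a',a,b_i,b_{i+1})$, $1\le i\le m$. Both $U$ and $V$ depend only on $(a,a',b_1,\dots,b_m)$ up to translation.
\end{lemma}
\begin{proof}
We name vertices by their images. By Corollary~\ref{cor:moves}(a), we can spend a platelet to insert the triangles $(b_1,a,a')$ and $(a,b_1,a')$ along the edge $ab_1$. For $i=1,\dots,m$ in turn, replace the disc
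\[
(a,b_i,b_{i+1})\cup(b_i,a,a')\qquad\text{by}\qquad(a',b_i,b_{i+1})\cup(b_{i+1},a,a').
\]
We do this by switching with the double of the new disc, which is a sum of two platelets by Corollary~\ref{cor:moves}(a). The bubble left over is $\Delta(a',a,b_i,b_{i+1})$. After $m$ steps the surface is $F'$ with a platelet inserted along $a'b_1$, and we split this platelet off.
\end{proof}

\section{Solution of the Polyhedral Problem}\label{sec:dust}
The central result of this section is the following.

\begin{theorem}\label{thm:dust}
If two polyhedral surfaces of the same genus have the same spanning area measure, then they are equivalent.
\end{theorem}

We first compute in a group where any amount of auxiliary material may be borrowed. We then show that a negligible amount suffices.

\subsection{The group of bubbles}
Let $\G$ be the Grothendieck group of the monoid of equivalence classes of bubbles. Thus two bubbles have the same class $[B]=[B']$ in $\G$ exactly when $B\oplus R\sim B'\oplus R$ for some bubble $R$. The area measure extends to a homomorphism from $\G$ to signed measures. By Corollary~\ref{cor:moves}(b), it is injective on the subgroup $\G_0$ generated by platelets. Consequently,
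\begin{equation}\label{eq:determined}
\text{an element of $\G$ is determined by its area measure and its image in $\G/\G_0$.}
\end{equation}

\begin{lemma}[Removing volume]\label{lem:box}
The boundary of every parallelepiped has its class in $\G_0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(b), it suffices to treat the unit cube. Let $Q(a,b,c)$ be the boundary of $[0,a]\times[0,b]\times[0,c]$. Put $E_0=p(e_1)\oplus p(e_2)\oplus p(e_3)$ and
\[
E_a=Q(a,1,1)\oplus p((1-a)e_2)\oplus p((1-a)e_3),\qquad 0<a\le1 .
\]
Then $E_1$ is the cube, and Corollary~\ref{cor:moves} gives
\begin{equation}\label{eq:Eadd}
E_a\oplus E_b\sim E_{a+b}\oplus E_0\qquad(a,b\ge0,\ a+b\le1).
\end{equation}
Also $d(E_a,E_0)\to0$ as $a\to0$, since the flat box $Q(0,1,1)$ is a limit of reparametrizations of a doubled square.

Let $w=1/m$ for an integer $m\ge1$. Cut the slab $Q(w,1,1)$ into $m$ rods $Q(w,w,1)$, and stack them end to end. The cuts use $p((1-w)e_2)$, and the stacking releases $p((w-w^2)e_3)$. Therefore
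\begin{equation}\label{eq:needle}
E_w\sim Q(w,w,1/w)\oplus p((1-w^2)e_3).
\end{equation}
Next we slant the ends of this needle. Let $P=\{0\le x,y\le1,\ x\le z\le x+1\}$. Cutting the cube along $z=x$ and cutting $P$ along $z=1$ give the same two prisms up to translation. Hence $Q(1,1,1)\oplus p(e_3-e_1)\sim\partial P\oplus p(e_3)$. Apply $A_w=\operatorname{diag}(w,w,1/w)$, which acts on area vectors by $\operatorname{diag}(1,1,w^2)$. Together with \eqref{eq:needle}, this gives
\begin{equation}\label{eq:slant}
E_w\oplus p(w^2e_3-e_1)\sim A_w\partial P\oplus p(e_3).
\end{equation}
The faces of $A_s\partial P$ have area vectors $\pm e_1$, $\pm e_2$ and $\pm(s^2e_3-e_1)$, all of norm at least one. Letting $s$ run from $w$ to $w/2$, we obtain $d(A_w\partial P,A_{w/2}\partial P)\le Cw^2$. Likewise $d(p(w^2e_3-e_1),p(e_1))\le Cw^2$. We compare \eqref{eq:slant} for $w$ and for $h=w/2$, and add $p(e_2)\oplus p(e_3)$, to get
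\[
d(E_{2h}\oplus E_0,\ E_h\oplus E_0)\le Ch^2.
\]
Add $E_{(i-1)h}$ to both sides and use \eqref{eq:Eadd}. With $R=E_0\oplus E_0$, we find
\[
d(E_{(i+1)h}\oplus R,\ E_{ih}\oplus R)\le Ch^2\qquad(1\le i<2m).
\]
Summing over $i$ gives $d(E_1\oplus R,E_h\oplus R)\le Ch$. The bubble $R$ does not depend on $h$, so $E_1\oplus R\sim E_0\oplus R$.
\end{proof}

For a polyhedral surface $F$ of any genus, define
\[
\langle F\rangle=\sum_T[0,F(v_1),F(v_2),F(v_3)]\in\Pol,
\]
where $T=(v_1,v_2,v_3)$ runs over the positively oriented triangles. This is unchanged by subdivision. It equals the class of $P$ when $F$ is the boundary of a convex polytope $P$.

\begin{proposition}\label{prop:class}
The class $[B]$ of a bubble extends to a class $[F]\in\G$, defined for every polyhedral surface, with the following properties.
\begin{enumerate}[(a)]
\item In Lemma~\ref{lem:vertex}, $[V]-[U]=[F]-[F']$.
\item An integer combination $\sum n_i[F_i]$ vanishes if $\sum n_i\rho_{F_i}=0$ and all edge invariants of $\sum n_i\langle F_i\rangle$ vanish.
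\item Writing $\lambda F$ for the map $F$ multiplied by $\lambda\in\R$, the element $[F]+[-F]$ depends only on $\rho_F$, and
\[
[jF]=\binom j2\big([F]+[-F]\big)+j[F]\qquad(j=0,1,2,\dots).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\tau(a_0,\dots,a_3)$ be the image of $\Delta(a_0,\dots,a_3)$ in $\G/\G_0$. It is invariant under translations and even permutations. If the points are coplanar and no three are collinear, then $\Delta$ is the double of a triangle or of a convex quadrilateral, so it is equivalent to a platelet. By Lemma~\ref{lem:basic}(a), this equivalence holds for all coplanar points, and $\tau$ vanishes on them.

Abbreviate $a_i$ by $i$, and move the first vertex of $\Delta(1,2,3,4)$ to $a_0$. Lemma~\ref{lem:vertex} gives
\[
\tau(1234)=\tau(0234)+\tau(0143)+\tau(0124)+\tau(0132).
\]
Setting $a_1=a_2$ yields $\tau(0243)=-\tau(0234)$. So $\tau$ is alternating, and the displayed identity is the five-term relation. By Theorem~\ref{thm:scissors}(a), $\tau$ defines a homomorphism $\sigma:\Pol\to\G/\G_0$.

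For a vertex move, the five-term relation gives
\begin{equation}\label{eq:difference}
\langle F\rangle-\langle F'\rangle=\sum_i[a',a,b_i,b_{i+1}].
\end{equation}
Hence $[V]-[U]$ has image $\sigma\langle F\rangle-\sigma\langle F'\rangle$ and area measure $\rho_F-\rho_{F'}$. Move all vertices of $F$ to the origin, one at a time, and let $[F]$ be the sum of the resulting elements $[V]-[U]$. It has image $\sigma\langle F\rangle$ and area measure $\rho_F$, so it is well defined by \eqref{eq:determined}. For a bubble it is the original class, by Lemma~\ref{lem:vertex}. Property (a) follows from \eqref{eq:determined}.

The facet invariants of $\langle F\rangle$ are $\rho_F(\{n\})-\rho_F(\{-n\})$, because the cones over the edges cancel in pairs. Under the assumptions of (b), the element $\sum n_i\langle F_i\rangle$ therefore has zero facet and edge invariants. By Theorem~\ref{thm:scissors}(b), it is zero or plus or minus a box. Lemma~\ref{lem:box} shows that $\sigma$ kills it, and (b) follows from \eqref{eq:determined}.

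Finally, for every $\lambda\in\R$ we have $\rho_{\lambda F}=\lambda^2\rho_F$, and the edge invariants of $\langle\lambda F\rangle$ are $\lambda$ times those of $\langle F\rangle$. For $\lambda=-1$, this is because the point reflection preserves the edge invariants of a polytope but reverses the orientation of each tetrahedron. Both parts of (c) now follow from (b).
\end{proof}

\subsection{Reduction to dust}
An identity in $\G$ becomes an equivalence after an auxiliary bubble is added. Among finitely many types of bubbles, one auxiliary bubble serves for all identities.

\begin{lemma}\label{lem:catalyst}
Let $B_1,\dots,B_l$ be bubbles, and put $B^x=\bigoplus_iB_i^{\oplus x_i}$ for $x\in\Z_{\ge0}^l$. There is a bubble $R$ such that $B^x\oplus R\sim B^y\oplus R$ whenever $[B^x]=[B^y]$.
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_r$ be a basis of the kernel of $\Z^l\to\G$, and write $\lambda_j=\lambda_j^+-\lambda_j^-$ for the positive and negative parts. Choose $R_j$ with $B^{\lambda_j^+}\oplus R_j\sim B^{\lambda_j^-}\oplus R_j$. If $z$ and $z+\lambda_j$ are nonnegative, then $z\ge\lambda_j^-$, and so $B^z\oplus R_j\sim B^{z+\lambda_j}\oplus R_j$.

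Write $y-x=\sum n_j\lambda_j$. As $t$ runs through $[0,1]$, the points $x+\sum\lfloor tn_j\rfloor\lambda_j$ give a chain from $x$ to $y$ with steps $\pm\lambda_j$, if simultaneous jumps are made one at a time. In the maximum norm, the chain stays within $b=\sum\|\lambda_j\|_\infty$ of the segment $[x,y]$. It becomes nonnegative after adding $b\mathbf1$, where $\mathbf 1=(1,\dots,1)$. We can thus take $R=B^{b\mathbf1}\oplus R_1\oplus\dots\oplus R_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dust}]
Let $F:\Sigma\to\R^3$ have spanning area measure $\rho$. Let $S$ be the bubble $\partial K_\rho$, and put $B_1=S\oplus(-S)$. By Proposition~\ref{prop:class}(c), $[B_1]=[F]+[-F]$. With $0_\Sigma$ denoting the constant map, we will prove that
\begin{equation}\label{eq:dust}
d\Big(F,\ 0_\Sigma\oplus(k^{-1}B_1)^{\oplus\binom k2}\Big)\le Ck^{-1/2}\qquad(k\ge2),
\end{equation}
where constants may now depend on $F$. The second surface depends only on $\rho$, the genus and $k$, so \eqref{eq:dust} implies the theorem.

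\emph{Step 1: a sequence of vertex moves.} Fix a triangulation on which $F$ is affine, order its vertices, and subdivide each triangle regularly into $k^2$ triangles. A vertex $x$ of the subdivision is the average of a unique sorted list of $k$ original vertices in a common simplex. For $0\le j\le k$, let $F_j(x)$ be the sum of the values of $F$ at the first $j$ entries of this list, and extend $F_j$ affinely. Then $F_k=kF$ and $F_0=0$.

On an original triangle with vertices $v_1<v_2<v_3$, write the barycentric coordinates of $x$ as $(r,s-r,k-s)/k$. The edges of the subdivision have directions $(1,0)$, $(0,1)$ and $(1,1)$ in the $(r,s)$-plane, and
\begin{equation}\label{eq:Fj}
F_j(r,s)=jF(v_3)+\min(r,j)\big(F(v_1)-F(v_2)\big)+\min(s,j)\big(F(v_2)-F(v_3)\big).
\end{equation}
On $\{s\le j\}$, this parametrizes the corresponding triangle of $jF$. On $\{s\ge j\}$, each small triangle has two vertices with the same image. Hence $[F_j]=[jF]$.

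For $j=k,\dots,1$, we pass from $F_j$ to $F_{j-1}$ one vertex at a time. We first move the vertices on the original edges. We then move the interior vertices of each original triangle, in lexicographic order of $(r,s)$. The vertex degrees are bounded. By \eqref{eq:Fj}, only finitely many local configurations occur up to translation, independently of $j$ and $k$. Thus only finitely many bubbles $U,V$ arise in Lemma~\ref{lem:vertex}.

\emph{Step 2: most moves are trivial in $\G$.} Call the move at $(r,s)$ regular if
\[
2\le r\le s-2,\qquad s\le k-2,\qquad |r-j|\ge2,\qquad |s-j|\ge2 .
\]
For each $j$, at most $Ck$ moves are not regular. On the star of a regular vertex, $F_j$ is affine and $F_{j-1}-F_j$ is a constant vector $w$. Exactly the three neighbors in the directions $(-1,0)$, $(-1,-1)$, $(0,-1)$ have already moved.

Let $u_1,u_2$ be the partial derivatives of $F_j$ on this star, and put $u_3=w-u_1-u_2$. Up to translation, the vertex moves from $0$ to $u_1+u_2+u_3$, and its neighbors in cyclic order lie at
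\[
u_1,\quad u_1+u_2,\quad u_2,\quad u_2+u_3,\quad u_3,\quad u_3+u_1 .
\]
So the move replaces three faces of a possibly flat parallelepiped by the three parallel faces. It preserves the area measure. The difference \eqref{eq:difference} is plus or minus the parallelepiped, and thus has zero edge invariants. By Proposition~\ref{prop:class}(b), the class of the surface does not change.

\emph{Step 3: bookkeeping.} Let $G_0=kF,\,G_1,\dots,G_L=0_\Sigma$ be the whole sequence of surfaces, with $G_{i-1}\oplus U_i\sim G_i\oplus V_i$. Extend $B_1$ to a list $B_1,\dots,B_l$, independent of $k$, that contains all possible $U_i$ and $V_i$, and two bubbles whose classes differ by $[F]$. If $G_i$ lies between $F_j$ and $F_{j-1}$, then Step 2 and Proposition~\ref{prop:class} give
\[
[G_0]-[G_i]=\Big(\binom k2-\binom j2\Big)[B_1]+(k-j)[F]+\big(\text{at most $Ck$ terms of the form }[V]-[U]\big).
\]
We can therefore represent $[G_0]-[G_i]$ by a vector $(m_i,0,\dots,0)+z_i\in\Z^l$, where $m_i\ge0$ and $\|z_i\|_\infty\le C_1k$ for an integer $C_1$. We can also arrange that $m_0=0$ and $m_L=\binom k2$. The vectors
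\[
x_i=(m_i,0,\dots,0)+z_i+(C_1k+1)\mathbf1
\]
have positive entries.

In $G_{i-1}\oplus B^{x_{i-1}}$, a copy of $U_i$ is available. Carrying out the move gives $G_i\oplus B^{y}$ for some $y\ge0$ with $[B^y]=[B^{x_i}]$. With $R$ as in Lemma~\ref{lem:catalyst}, we get $G_{i-1}\oplus B^{x_{i-1}}\oplus R\sim G_i\oplus B^{x_i}\oplus R$. By induction,
\[
kF\oplus R_k\ \sim\ 0_\Sigma\oplus B_1^{\oplus\binom k2}\oplus R_k',
\]
where the bubbles $R_k$ and $R'_k$ have area $O(k)$. After dilation by $1/k$, they have area $O(1/k)$. Removing them costs $O(k^{-1/2})$ by Lemma~\ref{lem:sum}, which proves \eqref{eq:dust}.
\end{proof}

\subsection{Realizing constrained transport paths}
\begin{proposition}\label{prop:upper}
Let $F_0^k,F_1^k:\Sigma\to\R^3$ be polyhedral surfaces whose area measures converge weakly to spanning measures $\rho_0,\rho_1$, and let $\epsilon>0$. For large $k$, there is a polyhedral path from $F_0^k$ to $F_1^k\circ\varphi_k$ of length at most $\WFRc(\rho_0,\rho_1)+\epsilon$, with $\varphi_k$ isotopic to the identity.
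\end{proposition}
\begin{proof}
For large $k$, let $K_i^k$ be the Minkowski polytope of the area measure of $F_i^k$. By Theorem~\ref{thm:dust}, $F_i^k\sim0_\Sigma\oplus\partial K_i^k$. We first show that
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}d(F_0^k,F_1^k)\le\WFRc(\rho_0,\rho_1).
\end{equation}

Suppose first that $\rho_0=\rho_1$. Parametrize $\partial K_i^k$ radially, as $x\mapsto r_i^k(x)x$, over the boundary of $[-1,1]^3$. The convex functions $1/r_0^k$ and $1/r_1^k$ are uniformly Lipschitz and converge to the same positive limit. Their gradients then converge almost everywhere, so $\|r_0^k-r_1^k\|_{H^1}\to0$. Along the straight path between the two parametrizations, the differentials are bounded and the Jacobians are bounded below. Its length is thus $O(\|r_0^k-r_1^k\|_{H^1})$. Interpolate this path on subdivisions compatible with the facets of both polytopes. The endpoints become PL parametrizations of $\partial K_i^k$, so Lemmas~\ref{lem:basic}(d) and \ref{lem:sum} give \eqref{eq:limsup}.

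In general, take a constrained transport path of energy $E$. Extend it by constants in time, mollify in time, and rescale to $[0,1]$. Then average it over rotations against a smooth approximate identity on $SO(3)$, and add a small multiple of the uniform measure to $\rho$. These operations preserve the continuity equation and \eqref{eq:closure}. By convexity, the new energy is at most $E+o(1)$. We obtain a smooth path $(\tilde\rho,\tilde\omega,\tilde\zeta)$ with $\tilde\rho>0$, whose endpoints are weakly close to $\rho_0$ and $\rho_1$.

Let $\psi_t$ be the flow of $\tilde\omega_t/\tilde\rho_t$, and put $h_t=X_{\tilde\rho_t}\circ\psi_t$. This is a smooth path of convex surfaces, with normal $\psi_t$ and area form $a_t=\psi_t^*\tilde\rho_t$. The continuity equation gives $\dot a_t/a_t=(\tilde\zeta_t/\tilde\rho_t)\circ\psi_t$. Hence $\int_0^1\|\dot h_t\|^2dt$ equals the energy of the smoothed path.

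Lemma~\ref{lem:basic}(d) and a diagonal argument now give bubbles $S_i^k$ with $\rho_{S_i^k}\to\rho_i$ and $\limsup_k d(S_0^k,S_1^k)\le\WFRc(\rho_0,\rho_1)$. By the first case, $d(F_i^k,0_\Sigma\oplus S_i^k)\to0$. This proves \eqref{eq:limsup}.

It remains to control the isotopy class. Represent $0_\Sigma\oplus\partial K_0^k$ by a map $H$ on $\Sigma$ that is constant outside a disc. Every isotopy class of reparametrizations contains one that fixes this disc pointwise, and hence fixes $H$. Distances to $H$ can therefore be computed with reparametrizations isotopic to the identity. Since $F_0^k\sim H$, we may route the path through $H$ at arbitrarily small extra cost.
\end{proof}

\section{From Polyhedral Paths to Paths of Immersions}\label{sec:smooth}
Our polyhedral paths fold and collapse, so they are far from being immersed. We will round their edges, and a fold will then create a thin curl along an edge. The main task is to remove the curls that remain at the end.

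\subsection{Smoothing a path}
Fix a triangulation of $\Sigma$ by equilateral triangles of side one. The flat metric defines a smooth structure away from the vertices. On the tangent cone $C_v$ at a vertex $v$, we use polar coordinates with the total angle rescaled to $2\pi$. This gives a smooth structure on $\Sigma$ in which the dilations of $C_v$ are smooth. Near an edge we use flat coordinates $(x,y)$, with the edge on $\{y=0\}$.

\begin{definition}
Let $F$ be affine and injective on each triangle. A \define{smoothing} of $F$ consists of the following data.
\begin{enumerate}[(i)]
\item For each edge $e$, a smooth curve $\gamma_e:\R\to\R^3$ such that $F(x,0)+\gamma_e(y)$ is an immersion. For large $|y|$, the curve agrees with the positively homogeneous extension of $y\mapsto F(x,y)-F(x,0)$.
\item For each vertex $v$, an immersion $\Phi_v:C_v\to\R^3$. Outside a compact set, it equals $F(x,0)-F(v)+\gamma_e(y)$ on half-strips of bounded width around the edges, and equals the conical extension of $F-F(v)$ elsewhere.
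\end{enumerate}
For small $\eta>0$, these data define an immersion $g^\eta:\Sigma\to\R^3$. It equals $F(v)+\eta\Phi_v(z/\eta)$ near $v$, equals $F(x,0)+\eta\gamma_e(y/\eta)$ near the rest of $e$, and equals $F$ elsewhere. We write $\theta_e\in\R$ for the total turning angle of the projection of $\gamma_e$ along the edge, signed by the surface normal.
\end{definition}

\begin{lemma}\label{lem:lift}\leavevmode
\begin{enumerate}[(a)]
\item Let $F_t$ be a polyhedral path on this triangulation in which no triangle degenerates. Every smoothing of $F_0$ extends to smoothings $g_t^\eta$ of $F_t$ such that the length of $g^\eta_t$ tends to the length of $F_t$ as $\eta\to0$.
\item If two smoothings $g^\eta,\tilde g^\eta$ of $F$ have the same angles $\theta_e$, then $\dist(g^\eta,\tilde g^\eta)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On each segment of the path, extend the projected edge curves by Theorem~\ref{thm:SH}(b), and extend their components along the edges arbitrarily. This prescribes $\Phi_{v,t}$ outside a fixed disc. Theorem~\ref{thm:SH}(b) extends it to the disc. Now $g_t^\eta=F_t$ outside a fixed set of area $O(\eta)$. On that set, $dg_t^\eta$ and its time derivative are bounded and the Jacobian is bounded below, uniformly in $\eta$. The lengths therefore converge.

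(b) Join the edge curves by Theorem~\ref{thm:SH}(c), and extend this homotopy over the vertices by Theorem~\ref{thm:SH}(b). The two sets of data then differ only on vertex discs, where Theorem~\ref{thm:SH}(c) applies again. This gives a path of smoothings of the constant path $F$. Its length tends to zero as in (a).
\end{proof}

\subsection{Removing curls}
To change the angles $\theta_e$, we let a triangular curl expand across a face. Material that crosses a curl has to turn its normal, which is expensive. We therefore build flat channels through which the material can pass instead.

\begin{lemma}\label{lem:curl}
Let $g^\eta$ be a smoothing of $F$, let $T$ be a triangle, and let $m_1,m_2,m_3$ be odd integers. There is a smoothing $\tilde g^\eta$ whose angles exceed those of $g^\eta$ by $2\pi m_i$ on the three sides of $T$, whose other angles are unchanged, and which satisfies $\dist(g^\eta,\tilde g^\eta)=O(\sqrt\eta)$.
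\end{lemma}
\begin{proof}
Magnify the domain and the target by $1/\eta$, which multiplies lengths by $1/\eta$. For some constant $R$, the immersion equals an affine map $A$ on the set $T'$ of points of $T$ at distance more than $R$ from $\partial T$. Let $n_0$ be its normal there, and let $T_\lambda$ be the concentric triangle of side $\lambda$ with sides parallel to those of $T$.

\emph{The model.} On a strip of width two along the $i$th side of $T_\lambda$, modify $A$ by a fixed profile with turning angle $2\pi m_i$. At each corner, take a fixed large disc. The map is already prescribed near its boundary, which is crossed by two of the strips. The diameter that bisects the corner separates these two strips.

Map a narrow band around this diameter into the plane of $A$, by an orientation-preserving immersion that agrees with $A$ near its ends and makes one extra full loop. The boundary of each remaining half-disc meets one odd profile and runs once along the looped band. Its class in $\pi_1(SO(3))=\Z/2$ is therefore zero. By Theorem~\ref{thm:SH}(a), the immersion extends over both half-discs.

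We obtain immersions $u_\lambda$ of $T'$ for $\lambda_0\le\lambda\le\lambda_1$, with corner models that do not depend on $\lambda$ up to translation. Here $\lambda_0$ is a large constant. We choose $\lambda_1=O(1/\eta)$ so that $\partial T_{\lambda_1}$ is at a large constant distance from $\partial T$. Inserting $u_{\lambda_1}$ in $g^\eta$ gives a smoothing $\tilde g^\eta$ with the required angles. By Theorem~\ref{thm:SH}(c), a compactly supported regular homotopy of length $O(1)$ joins $A$ to $u_{\lambda_0}$.

\emph{The cost of expansion.} Choose a compactly supported isotopy $\psi_\lambda$ of $T'$, with $\psi_{\lambda_0}=\mathrm{id}$, that carries the discs and strips for $\lambda_0$ to those for $\lambda$. We let it translate the corner discs, and stretch each strip lengthwise with derivative $1+(\lambda-\lambda_0)\beta(x)$, where $\beta\ge0$ is a bump function of integral one. The normal of $u_\lambda\circ\psi_\lambda$ is then independent of $\lambda$ at every point. Only its area form $a_\lambda$ varies. The discs cost nothing, and the strips contribute at most
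\[
C\int_{\lambda_0}^{\lambda_1}\Big(\int\frac{\beta^2\,dx}{1+(\lambda-\lambda_0)\beta}\Big)^{1/2}d\lambda
\le C\int_{\lambda_0}^{\lambda_1}\frac{d\lambda}{\sqrt{\lambda-\lambda_0}}=O(\eta^{-1/2}).
\]

Let $W$ be the union of the three bands and the complement in $T'$ of the closed discs and strips, taken at $\lambda_0$. It is an open set on which the normal equals $n_0$, and the bands make it connected. For a nonzero cutoff $0\le\chi\le1$ with compact support in $W$, put
\[
\tilde a_\lambda=(1-\chi)a_\lambda+\chi c_\lambda a_{\lambda_0},\qquad c_\lambda=\frac{\int\chi a_\lambda}{\int\chi a_{\lambda_0}} .
\]
The form $\tilde a_\lambda-a_\lambda$ has compact support in $W$ and integral zero. By Moser's theorem \cite{Moser}, a smooth isotopy supported in $W$ pulls $a_\lambda$ back to $\tilde a_\lambda$. This further reparametrization does not change the normal.

For fixed $\eta$, let $\chi$ increase to the indicator function of $W$. By dominated convergence, the contribution of $W$ to the length tends to a constant times the total variation of $\lambda\mapsto(\int_Wa_\lambda)^{1/2}$. The function $\int_Wa_\lambda$ is affine in $\lambda$, with slope independent of $\eta$. So this variation is $O(\eta^{-1/2})$. Undoing the magnification gives the result.
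\end{proof}

\begin{proposition}\label{prop:compare}
If two smoothings $g^\eta,\tilde g^\eta$ of $F$ are regularly homotopic for small $\eta$, then $\dist(g^\eta,\tilde g^\eta)\to0$.
\end{proposition}
\begin{proof}
Write $\tilde\theta_e-\theta_e=2\pi m_e$ with $m_e\in\Z$. Define $J:\Sigma\to GL_3^+(\R)$ by requiring that it carry $dg^\eta$ to $d\tilde g^\eta$, and the first unit normal to the second. Then $J$ is the identity at the center of each triangle. Along the dual edge that crosses $e$, it traces a loop of class $m_e \bmod 2$ in $\pi_1(SO(3))$.

A regular homotopy makes $J$ null-homotopic. Hence the sum of the $m_e$ along any closed path of dual edges is even. It follows that there is a set of triangles such that $m_e$ is odd exactly when $e$ borders precisely one of them. Apply Lemma~\ref{lem:curl} with $(1,1,1)$ to each triangle of this set. All remaining differences $m_e$ are then even.

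Applying the lemma with $(1,1,\pm1)$ and then with $(-1,-1,\pm1)$ changes a single $m_e$ by two, in either direction. After finitely many applications all angles agree, and Lemma~\ref{lem:lift}(b) finishes the proof.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:lower}, only the upper bound remains. Let $\epsilon>0$ be small; constants may now depend on $f_0$ and $f_1$. Take a smooth triangulation $\kappa:\Sigma\to M$, and let $F_i$ interpolate $f_i\circ\kappa$ on a fine regular subdivision. If it is fine enough, the positions and normals of $F_i$ are within $\epsilon$ of those of $f_i\circ\kappa$, and $F_i$ is locally a graph over the corresponding tangent planes of $f_i$ \cite[Chapter II]{Munkres}. By Proposition~\ref{prop:upper}, we may also assume that there is a polyhedral path from $F_0$ to $F_1\circ\varphi$, with $\varphi$ isotopic to the identity, of length less than
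\[
\ell=\WFRc(\rho_{f_0},\rho_{f_1})+\epsilon .
\]

Fix a triangulation on which the whole path is affine, and assume that the path has at least two segments. No triangle is degenerate at either end. Collinear triples form a set of codimension two in $(\R^3)^3$. A generic small perturbation of the vertex positions at the intermediate times therefore makes all triangles nondegenerate at all times. By Lemma~\ref{lem:basic}(a), the length stays below $\ell$.

Next we choose a smoothing of $F_0$ that is close to $f_0$. Round each edge so that the normal stays on the short arc between the normals of the two faces. At a vertex $v$, the map prescribed far out in $C_v$ then parametrizes a graph over an exterior domain in the tangent plane of $f_0$ at $\kappa(v)$. Its height function $u$ satisfies $|\nabla u|=O(\epsilon)$ and $|u(z)|=O(\epsilon|z|)$. Cut $u$ off between two large radii $r$ and $2r$, so that it vanishes for $|z|\le r$. The slope remains $O(\epsilon)$. Extend the planar part of the parametrization to a diffeomorphism from $C_v$ onto the plane. This defines $\Phi_v$.

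For small $\eta$, the resulting immersion $g_0^\eta$ has positions and normals within $O(\epsilon)$ of those of $f_0\circ\kappa$. Normal projection onto the nearby sheet of $f_0$ defines a local diffeomorphism $\kappa_0:\Sigma\to M$. It is homotopic to $\kappa$, so it is a diffeomorphism. Thus $g_0^\eta\circ\kappa_0^{-1}$ is a normal graph over $f_0$ with $C^1$ norm $O(\epsilon)$. The straight path from $f_0\circ\kappa_0$ to $g_0^\eta$ is a regular homotopy of length $O(\epsilon)$.

In the same way, $F_1\circ\varphi$ has a smoothing $\tilde g^\eta$ that is joined to $f_1\circ\kappa_1$ by a path of length $O(\epsilon)$. Here $\kappa_1$ is a diffeomorphism homotopic to $\kappa\circ\varphi$, and hence to $\kappa_0$. Homotopic orientation-preserving diffeomorphisms of a closed surface are isotopic \cite[Chapter 1]{FM}, so $\kappa_1\circ\kappa_0^{-1}$ is isotopic to the identity.

By Lemma~\ref{lem:lift}(a), for small $\eta$ there is a path of immersions of length less than $\ell$ from $g_0^\eta$ to a smoothing $g_1^\eta$ of $F_1\circ\varphi$. The immersions
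\[
g_1^\eta,\quad g_0^\eta,\quad f_0\circ\kappa_0,\quad f_1\circ\kappa_0,\quad f_1\circ\kappa_1,\quad\tilde g^\eta
\]
are successively regularly homotopic; this is where we use the hypothesis on $f_0$ and $f_1$. Proposition~\ref{prop:compare} gives $\dist(g_1^\eta,\tilde g^\eta)\to0$. Concatenating the paths and letting $\eta\to0$, we obtain $\dist(f_0,f_1)\le\ell+O(\epsilon)$. Since $\epsilon$ was arbitrary, the theorem follows.
\end{proof}

\subsection{The completion of shape space}
\begin{corollary}\label{cor:completion}
The distance $\WFRc$ metrizes weak convergence on $\Mz$. For every $M$ and every regular homotopy class of immersions of $M$, the map $f\mapsto\rho_f$ identifies the metric completion of the class, taken modulo distance zero, with $(\Mz,\WFRc)$.
\end{corollary}
\begin{proof}
Clearly $\WFR\le\WFRc$. Conversely, let $\rho_0,\rho_1\in\Mz$ have bounded mass, and suppose that an unconstrained path of energy at most $\epsilon^2\le1$ joins them. By \eqref{eq:test}, its first moment $b(t)$ satisfies $\|\dot b\|_{L^2}\le C\epsilon$. Since $b(0)=b(1)=0$, we also have $|b|\le C\epsilon$.

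Add to the path stationary atoms of mass $2C\epsilon\mp b_i(t)/2$ at $\pm e_i$, for $i=1,2,3$. This restores \eqref{eq:closure} and adds $O(\epsilon)$ to the energy. At the two ends the six masses are equal. They can be created and removed, quadratically in time, with energy $O(\epsilon)$. Hence $\WFRc(\rho_0,\rho_1)=O(\sqrt\epsilon)$, and the two topologies agree. Bounded sets have bounded mass and so are relatively weakly compact. Therefore $(\Mz,\WFRc)$ is complete.

By Theorem~\ref{thm:main}, it remains to prove density. Averaging over rotations and adding a small uniform measure shows that smooth positive densities are dense in $\Mz$. For such a density $\rho$, join $\partial K_\rho$ by a small tube to a small copy of an immersion $f$ in the given class. The result has area measure close to $\rho$. It differs from the copy of $f$ only on a disc, so it lies in the same class by Theorem~\ref{thm:SH}(c).
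\end{proof}

\begin{remark}[Short paths may have to leave every bounded set]\label{rem:volume}
Put $N=na$, and let $V=\frac13\int_Mf\cdot N$ be the signed enclosed volume. Since $\dot V=\int_M\dot f\cdot N$, differentiating the definition gives $\dot V=\frac12\int_Mf\cdot\dot N$. As $\int_M\dot N=0$, it follows that
\[
|\dot V|\le C\operatorname{diam}(f(M))\,\sqrt{\area f}\ \|\dot f\| .
\]
Consider two regularly homotopic surfaces with the same area measure and different volumes. Their distance is zero, but it is not attained. Along every minimizing sequence of paths, the largest diameter tends to infinity.
\end{remark}

\section{Conclusions, Future Work and Limitations}\label{sec:conclusion}
We have shown that the closure constraint accounts for the whole difference between the chordal and the geodesic SRNF distance on closed surfaces. The constrained transport metric of \cite{BCNN,NBNC} was proposed for convex shapes, but it computes the elastic geodesic distance between arbitrary regularly homotopic closed surfaces. A discretization on $\Sp^2$ of the convex problem in \cite{NBNC} would thus address this distance without any search over correspondences. The theorem also shows that path straightening cannot repair the degeneracy of the chordal distance, because within a regular homotopy class the two distances vanish on the same pairs.

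The result determines the distance, and in general there is no minimizing path of surfaces. Our nearly minimizing paths intersect themselves, and we do not know whether the formula survives when only embeddings are allowed. For paths confined to a bounded region, Remark~\ref{rem:volume} shows that volume is a further invariant; we do not know whether it is the only one. Finally, the construction relies on the fact that area-preserving shears are free in \eqref{eq:metric}. It does not apply to elastic metrics that penalize shear.

\end{document}
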